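# Tight Query Bounds for Approximating the Generalized Chebyshev Radius with a Symmetric Covering Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A\subset\mathbb R^n$ be a compact convex set and $B$ a centrally symmetric convex body. Both are known only through black boxes that return support values and support points. We study how well one can approximate the least $t$ for which a translate of $tB$ covers $A$. For every budget of $N$ queries with $n^{C_0}\le N\le e^n$, where $C_0$ is an absolute constant, we determine the best ratio of a randomized algorithm up to an absolute constant factor. It equals $\varphi(\tau)\psi(\tau)/\tau$. Here $\tau=(\ln N)/n$, and $\varphi,\psi$ are prescribed bounds on the inverse moduli of convexity of the width function of $A$ and of the norm of $B$. For smoothness of power type $p$ and convexity of power type $q$, this is $(n/\ln N)^{1/p-1/q}$. The upper bound counts queries, not running time. For polynomial $N$, a polynomial-time algorithm comes within a factor $O(\ln n)$ of it. Deterministic algorithms have ratio $\Omega(n/\ln N)$ even when both moduli are within any fixed factor $K>1$ of those of a ball.

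*Keywords:* optimization, Chebyshev radius, support function, oracle complexity, uniform convexity

## 1. INTRODUCTION

Throughout, $n\ge2$, $A\subset\mathbb R^n$ is a compact convex set with more than one point, and $B=-B$ is a convex body. The generalized Chebyshev radius is

$$t^0=\min\{t\mid A\subset x+tB\text{ for some }x\in\mathbb R^n\}.\tag{1}$$

This is the Chebyshev radius of $A$ in the norm $\|\cdot\|_B$ with unit ball $B$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm.

Neither set is given explicitly. A *query* is a vector $p\ne0$. The answer consists of the support values $h_A(p)=\max_{y\in A}(p,y)$ and $h_B(p)$, together with points at which these maxima are attained. An algorithm has *ratio* $\Lambda$ on a class of pairs $(A,B)$ if, for each pair, it returns with probability at least $2/3$ a number $t$ with $t^0\le t\le\Lambda t^0$.

Balashov [1] treats (1) by linear programming over a grid of directions, whose size is exponential in $n$. Arkhipov [2] replaces the grid by local searches. His method solves hundred-dimensional test problems, and it converges superlinearly near a nondegenerate solution. This leaves the question of what can be guaranteed globally in high dimension.

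For arbitrary sets, little can be guaranteed. Extending the deterministic bound of Bárány and Füredi [3], Brieden et al. [4] proved that the best polynomial-time ratio for the Euclidean circumradius and inradius has order $\sqrt{n/\ln n}$, with or without randomization. Khot and Naor [5] obtained the same order for the $\ell_1$ diameter. For containment of two general bodies given by membership oracles, Eisenbrand, Rothvoss, Russo and Skorupinski [6] recently showed that the order is $n/\ln n$; their upper bound comes from a theorem of Naszódi [7].

One expects to do better when $A$ is smooth and $B$ is uniformly convex. Bhattiprolu, Lee and Naor [8] related such optimization problems to the geometry of Banach spaces. Their general algorithm needs an additional oracle, and they show that a bounded type 2 constant alone is not enough. Here we determine how much smoothness and convexity help when only the support functions are available.

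Put

$$a(p)=\frac{h_A(p)+h_A(-p)}2,\qquad b(p)=h_B(p),\qquad d=\max_{p\ne0}\frac{a(p)}{b(p)}.$$

Comparing widths, and using $A-x\subset A-A\subset2dB$ for $x\in A$, we get

$$d\le t^0,\qquad A\subset x+2dB\quad\text{for every }x\in A.\tag{2}$$

Thus any point of $A$ serves as a center up to a factor of two. The difficulty is to estimate $d$.

For a nonzero seminorm $c$, define

$$D_c(x,u)=\frac{c(x+u)^2+c(x-u)^2}{2}-c(x)^2\ge0.$$

For $0<s\le1$, let $\omega_c(s)$ be the least nonnegative number such that

$$c(u)^2\le\omega_c(s)^2\Big(c(x)^2+\frac{D_c(x,u)}s\Big)\quad\text{for all }x,u.\tag{3}$$

Up to absolute constants, $\omega_c$ is the inverse of the classical modulus of convexity. That is, $\omega_c(s)$ is the greatest length of a chord of the unit ball whose midpoint lies at depth at most $s$. This follows from standard facts [9, Section 1.e]; our proofs use only (3).

We write $\omega_A$ for $\omega_a$, and $\omega_B$ for the function belonging to $\|\cdot\|_B$. A small $\omega_A$ means that $A-A$ is smooth. A small $\omega_B$ means that $B$ is uniformly convex. Both functions are invariant under invertible linear maps.

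Call a function $\varphi$ on $(0,1]$ *admissible* if it is nondecreasing, $\varphi(s)/\sqrt s$ is nonincreasing, and $\varphi(1)=1$. Then $\sqrt s\le\varphi(s)\le1$. Every $\omega_c$ is admissible by (3), and a Euclidean norm has $\omega_c(s)=\sqrt s$.

For admissible $\varphi,\psi$, let $\mathcal K(\varphi,\psi)$ be the class of pairs with $\omega_A\le2\varphi$ and $\omega_B\le2\psi$. The main result is that, for $n^{C_0}\le N\le e^n$, the best ratio attainable on this class with $N$ queries is

$$\Theta\Big(\frac{\varphi(\tau)\psi(\tau)}{\tau}\Big),\qquad\tau=\frac{\ln N}{n}.\tag{4}$$

So the budget selects a single depth $\tau$, and only the moduli at that depth matter. The constants $C,C_0,C_1,\dots$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The proofs are in the Appendix.

## 2. THE ALGORITHM AND THEORETICAL RESULTS

We first normalize the problem. With $O(n^2\ln n)$ queries and polynomial work, one can find $y_1,\dots,y_n\in B$ such that every point of $B$ is their linear combination with coefficients in $[-2,2]$ (a barycentric spanner [10]). Choose coordinates in which $y_i=\sqrt n\,e_i$, and rescale $A$ so that $\max_i a(e_i)=1$. Then

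$$\|p\|\le b(p)\le2n\|p\|,\qquad a(p)\le\sqrt n\,\|p\|,\qquad\frac1{2n}\le\max_i\frac{a(e_i)}{b(e_i)}\le d\le\sqrt n.\tag{5}$$

All three algorithms below assume (5).

Convexity of $B$ enters through the following smoothness property of $b$. Put

$$V^*(x)=n\big(\sqrt{1+b(x)^2}-1\big).$$

**Lemma 1.** *Let $\omega=\omega_B(s)$ and $M=\frac12\big(b(x+u)^2+b(x-u)^2\big)$. Then*

$$D_b(x,u)\le2\omega\,b(u)\sqrt M+\frac{\omega^2b(u)^2}{s}.\tag{6}$$

*If $\omega\,b(u)\le s$, then $V^*(x+u)+V^*(x-u)-2V^*(x)\le5ns$ for all $x$.*

The idea of the algorithm is as follows. Suppose that $d$ is much larger than a trial value $\lambda$. By (3) and (6), the function $f=a^2/\lambda^2-b^2$ then has a positive second difference along some vector $u$, so one of the steps $\pm u$ increases it. We do not know $u$, and there are exponentially many candidates.

Now average $f$ against a density that does not change too much under the relevant shifts. All these shifts can then be evaluated from one sample, by reweighting it. The density proportional to $e^{-V^*}$ would be suitable, but each of its weights costs a new query. We therefore begin by learning an explicit substitute for $V^*$.

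Fix $k$ with $C_1\ln n\le k\le n$, where $C_1$ is sufficiently large, and put

$$\sigma=\frac kn,\qquad\eta=e^{-2k},\qquad J=2n^2,\qquad\Gamma=\Big\{y\in\frac1{8n^3}\mathbb Z^n\ \Big|\ \|y\|\le1\Big\}.$$

Let $\mathcal F_0$ be the set of convex $J$-Lipschitz functions $V$ on $\mathbb R^n$ with $V(0)=0$ and $V(x)\ge n(\|x\|-1)$. By (5), $V^*\in\mathcal F_0$. For $V\in\mathcal F_0$, define

$$Z(V)=\int e^{-V},\qquad\pi_V=\frac{e^{-V}}{Z(V)},\qquad W_y(x)=\max\{V(x+y),V(x-y)\}-V(x).$$

We write $X$ for a random vector with density $\pi_V$. A vector $y\in\Gamma$ is *visible* if

$$\mathbb P\big(W_y(X)>8k\big)\le e^{-k}.\tag{7}$$

Each $V$ determines a finite family of linear functionals, called its *tests*. One test is $T(U)=\mathbb E\,U(X)$. The others are indexed by $y\in\Gamma$ and $j\in\{1,\dots,J\}$. With $z=jy/J$ and $z'=(j-1)y/J$, they are

$$T(U)=\int_\Omega\big(U(x+z)+U(x-z)-2U(x)\big)\pi_V(x)\,dx,\qquad\Omega=\{x\mid W_{z'}(x)\le8k<W_z(x)\}.\tag{8}$$

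**Algorithm 1.** Set $\mathcal F=\mathcal F_0$ and repeat the following steps.

1) Let $V$ minimize $Z$ on $\mathcal F$.

2) Evaluate $V^*$ at $e^{O(k)}$ independent points with density $\pi_V$. From this one sample compute, for every test $T$ of $V$, an estimate $\widehat T$ of $T(V^*)$ with error at most $\eta$.

3) If $|T(V)-\widehat T|\le2\eta$ for all tests, return $V$. Otherwise choose a violated test and replace $\mathcal F$ by $\{U\in\mathcal F\mid|T(U)-\widehat T|\le\eta\}$.

Abort if $\mathcal F$ becomes empty or the number of rounds exceeds the bound $e^{O(k)}$ established in the Appendix.

Refining a model until no test distinguishes it from the target is the scheme of regularity and multicalibration arguments [11, 12]. The particular tests (8) force the following property.

**Theorem 1.** *Algorithm 1 makes $e^{O(k)}$ queries. With probability at least $0.99$, it returns $V\in\mathcal F_0$ such that $\mathbb E\,b(X)\le3$ and every $y\in\Gamma$ with $\omega_B(\sigma)b(y)\le\sigma$ is visible.*

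**Algorithm 2.** Obtain $V$ from Algorithm 1. For each $\lambda=2^i/(2n)\le\sqrt n$, $i=0,1,\dots$, put

$$f=\frac{a^2}{\lambda^2}-b^2,\qquad F(m)=\mathbb E f(m+X).$$

Start from $m=0$ and repeat the following steps $\lceil C/\sigma\rceil$ times.

1) Evaluate $a$ and $b$ at $e^{O(k)}$ independent points distributed as $m+X$.

2) From this sample, estimate $F(m+y)$ with error at most $\sigma/4$ for all visible $y$.

3) Replace $m$ by the point $m+y$ with the largest estimate.

Return the largest value $\widehat d$ of $a(p)/b(p)$ over all evaluated points, including $e_1,\dots,e_n$.

Accumulating second differences along steps $\pm u$ is the mechanism of the martingale inequalities for uniformly convex spaces [13]. Theorem 1 makes it possible to find such steps with few queries.

**Theorem 2.** *Let $n^{C_0}\le N\le e^n$ and $\tau=(\ln N)/n$. For a suitable $k=\Theta(\ln N)$, Algorithm 2 makes at most $N$ queries. Its output satisfies $\widehat d\le t^0$, and with probability at least $0.9$,*

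$$A\subset x+C\,\frac{\omega_A(\tau)\,\omega_B(\tau)}{\tau}\,\widehat d\,B\qquad\text{for every }x\in A.\tag{9}$$

The algorithm does not need to know $\omega_A$ or $\omega_B$. Bounds on them are needed only to turn $\widehat d$ into an upper estimate of $t^0$. The theorem counts queries only: we do not claim that the minimization over $\mathcal F$ or the search over $\Gamma$ is efficient.

The bound cannot be improved for any admissible pair of moduli.

**Theorem 3.** *Let $\varphi,\psi$ be admissible, $2\le N\le e^n$, and $\tau=(\ln N)/n$. If a randomized algorithm makes at most $N$ queries and has ratio $\Lambda$ on $\mathcal K(\varphi,\psi)$, then*

$$\Lambda\ge\frac{\varphi(\tau)\psi(\tau)}{48\,\tau}.\tag{10}$$

*If $B$ is known to be the Euclidean ball and $\omega_A\le2\varphi$, then $\Lambda\ge\varphi(\tau)/(7\sqrt\tau)$.*

Theorems 2 and 3 together prove (4).

**Corollary 1.** *Let $1\le p\le2\le q\le\infty$ and $n^{C_0}\le N\le e^n$. The best ratio attainable with $N$ queries on $\mathcal K(s^{1-1/p},s^{1/q})$ is*

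$$\Theta\Big(\big(n/\ln N\big)^{1/p-1/q}\Big),$$

*with constants independent of $p$ and $q$.*

For polynomial $N$, the corners $(p,q)=(1,2)$ and $(2,\infty)$ give the order found in [4], and $(1,\infty)$ gives the order found in [6]. By Clarkson's inequality, the upper bound also holds when $A$ is a section or projection of an $\ell_p$ ball and $B$ is a section or projection of an $\ell_q$ ball. Sections are taken through the origin, and the ambient dimensions are arbitrary.

Remark: suppose that $B$ is not symmetric but $-B\subset\kappa B$. Since $B-B\subset(1+\kappa)B$, the upper bounds of this paper can be applied to $(B-B)/2$ and its modulus, at the cost of a factor $(1+\kappa)/2$. We do not claim that this factor is optimal.

## 3. SPECIAL CASE OF A POLYNOMIAL BUDGET

At depth $1/n$, Gaussian densities suffice, and the search over $\Gamma$ can be replaced by linear algebra. Let $g$ be a standard Gaussian vector. For an invertible matrix $R$ and $c\in\{a,b\}$, put

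$$G_c(R)=\frac{\mathbb E\big[c(Rg)^2(gg^T-I)\big]}{2\,\mathbb E\,c(Rg)^2}.$$

**Algorithm 3.** Set $R=I$ and $\delta=1/(Cn)$. Repeat the following steps, at most $O(n^2\ln n)$ times.

1) By sampling, find a symmetric matrix $\widehat G$ within $1/(8n)$ of $2G_b(R)-G_a(R)$ in the operator norm.

2) If there is a unit vector $e$ with $(\widehat Ge,e)<5/(8n)$, replace $R$ by $R\big(I+(\sqrt{1+\delta}-1)ee^T\big)$. Otherwise stop.

Draw a final sample of points $p=Rg$ and return the largest value $\widehat d$ of $a(p)/b(p)$.

The stopping condition is a version, for two sets, of the isotropy condition for the minimal mean width position [14].

**Theorem 4.** *Algorithm 3 uses $O(n^6\ln^2n)$ queries and polynomially many Gaussian samples and arithmetic operations with real numbers. Its output satisfies $\widehat d\le t^0$, and with probability at least $0.9$,*

$$A\subset x+216\,n\,\omega_A(1/n)\,\omega_B(1/n)\,\widehat d\,B\qquad\text{for every }x\in A.\tag{11}$$

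The moduli are nondecreasing, so the factor in (11) exceeds the factor in (9) by at most $O(\ln N)$. Hence, on every class $\mathcal K(\varphi,\psi)$, Algorithm 3 is within a logarithmic factor of the best algorithm with polynomially many queries. In particular, it attains the optimal exponent $1/p-1/q$ of Corollary 1.

## 4. COMPARING RANDOMIZED AND DETERMINISTIC ALGORITHMS

For the Euclidean radii of arbitrary bodies, randomization does not improve the ratio [4]. For smooth and uniformly convex sets the situation is different. The lower bound $n/\ln N$ for arbitrary pairs persists for deterministic algorithms, even under nearly Euclidean moduli.

**Theorem 5.** *Let $K>1$. Suppose that a deterministic algorithm makes at most $N$ queries and has ratio $\Lambda$ on the pairs satisfying $\omega_A(s)\le K\sqrt s$ and $\omega_B(s)\le K\sqrt s$ for all $s$. Then*

$$\Lambda\ge\Big(1-\frac1K\Big)^2\frac{n}{8\ln(2N)}.\tag{12}$$

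On this class Theorem 4 gives the ratio $216K^2$. For fixed $K$, a deterministic algorithm needs exponentially many queries to match it.

The proof builds a norm from the queries as a maximum of tangent minorants. This is a homogeneous analog of the interpolation used in [15].

## 5. CONCLUSION

For a symmetric covering set, Theorems 2 and 3 determine the trade-off between the number of support function queries and the approximation ratio, up to an absolute constant. They cover all admissible moduli and all budgets from $n^{C_0}$ to $e^n$. The main tool is Theorem 1, which learns an explicit log-concave density that tolerates all the required shifts. Theorem 4 loses at most a logarithmic factor for polynomial budgets and runs in polynomial time. Theorem 5 shows that randomization is necessary.

It remains open whether (4) can be attained in running time polynomial in $N$. No numerical experiments were carried out.

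## APPENDIX

We use three standard facts.

(F1) *Borell's lemma* [16, Appendix III]. If $X$ has a log-concave density and $c$ is a seminorm, then $(\mathbb E\,c(X)^8)^{1/8}\le C\,\mathbb E\,c(X)$.

(F2) *Median of means.* Suppose that each of $r$ functions of $X$ has second moment at most $v$, and let $\varepsilon^2\le v$. Then one sample of size $O(v\varepsilon^{-2}\ln(2r/\rho))$ estimates all their means within $\varepsilon$, with probability at least $1-\rho$.

(F3) If $v$ is uniform on the unit sphere and $p\neq0$, then $\mathbb P(|(p,v)|\ge\theta\|p\|)\le2e^{-n\theta^2/2}$ [17, Lemma 2.2].

**Proof of Lemma 1.** Choose $y_\pm$ with $\|y_\pm\|_B=b(x\pm u)$ and $(y_\pm,x\pm u)=b(x\pm u)^2$. Write $y_\pm=y\pm w$ and $D'=D_{\|\cdot\|_B}(y,w)$. Then

$$M=(y,x)+(w,u)\qquad\text{and}\qquad M=\|y\|_B^2+D'.$$

Subtract the second identity from twice the first. Since $2(y,x)-\|y\|_B^2\le b(x)^2$, we obtain

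$$D_b(x,u)\le2\|w\|_B\,b(u)-D'.$$

By (3), $\|w\|_B\le\omega(\sqrt M+\sqrt{D'/s})$. Also, $2\omega b(u)\sqrt{D'/s}-D'\le\omega^2b(u)^2/s$. This proves (6).

If $\omega b(u)\le s$, then (6) gives

$$D_b(x,u)\le s(2\sqrt M+1)\le\sqrt5\,s\sqrt{1+M}.\tag{A.1}$$

By concavity of the square root, the second difference of $V^*$ is at most

$$2n\big(\sqrt{1+M}-\sqrt{1+b(x)^2}\big)\le\frac{2nD_b(x,u)}{\sqrt{1+M}}\le5ns.\qquad\square$$

**Proof of Theorem 1.**

1) *Bounds valid for every $V\in\mathcal F_0$.* Convexity and $V(0)=0$ give $V(x)\le(\nabla V(x),x)$ almost everywhere. Integration by parts then yields

$$\mathbb E\,V(X)\le n.\tag{A.2}$$

Hence $\mathbb E\|X\|\le2$, and $\mathbb E\|X\|^4=O(1)$ by (F1). Since $n(\|x\|-1)\le V(x)\le2n^2\|x\|$, any two values of $Z$ on $\mathcal F_0$ differ by a factor of at most $(2en)^n$.

2) *One sample suffices for all tests.* In (8) we have $\|z-z'\|\le1/J$, so $W_z\le8k+1$ on $\Omega$. A change of variables gives $T(U)=\mathbb E[w(X)U(X)]$, where

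$$w(x)=\mathbf 1_\Omega(x-z)e^{V(x)-V(x-z)}+\mathbf 1_\Omega(x+z)e^{V(x)-V(x+z)}-2\cdot\mathbf 1_\Omega(x).$$

This function is known without any queries, and

$$|w|\le H:=2e^{8k+1}.\tag{A.3}$$

For the remaining test, $w=1$.

By item 1, $w(X)V^*(X)$ has second moment $e^{O(k)}$. The logarithm of the number of tests is $O(n\ln n)$. By (F2), step 2 can therefore be performed with $e^{O(k)}$ queries per round, with total failure probability at most $0.01$ over $e^{O(k)}$ rounds. From now on assume that all estimates are correct. Then $V^*$ always remains in $\mathcal F$.

3) *The number of rounds.* The set $\mathcal F_0$ is compact for locally uniform convergence. The functional $Z$ and all tests are continuous on it by dominated convergence. Thus each $\mathcal F$ is convex and compact, and the minimum in step 1 is attained.

Let $V$ and $V'$ be consecutive minimizers, and put $\Delta=V'-V$. The chosen test satisfies $|T(\Delta)|\ge\eta$. By (A.3), $\mathbb E|\Delta(X)|\ge\eta/H$, where $X$ has density $\pi_V$.

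The segment from $V$ to $V'$ lies in the set on which $V$ minimizes $Z$. Differentiating $Z$ along it gives $\mathbb E\,\Delta(X)\le0$. The function $\chi(r)=e^{-r}-1+r$ satisfies $\chi(r)\ge\chi(|r|)$, and it is convex and increasing for $r\ge0$. Therefore

$$\frac{Z(V')}{Z(V)}=\mathbb E\,e^{-\Delta(X)}\ge1+\mathbb E\,\chi(\Delta(X))\ge1+\chi(\eta/H)\ge1+\frac{\eta^2}{3H^2}.$$

By item 1, the algorithm stops after $O(H^2\eta^{-2}n\ln n)=e^{O(k)}$ rounds. At that moment,

$$|T(V)-T(V^*)|\le3\eta\quad\text{for every test }T\text{ of }V.\tag{A.4}$$

4) *The size of $X$.* By (A.2) and (A.4), $\mathbb E\,V^*(X)\le n+3\eta$. Since $V^*\ge n(b-1)$, it follows that $\mathbb E\,b(X)\le3$.

5) *Visibility.* Let $y\in\Gamma$ satisfy $\omega_B(\sigma)b(y)\le\sigma$. Fix $j$, take $z,\Omega,T$ from (8), and put $\mu=\mathbb P(X\in\Omega)$. Lemma 1 and (A.4) give

$$T(V)\le5k\mu+3\eta.\tag{A.5}$$

For the opposite estimate, put $\xi(x)=V(x)-\min\{V(x+z),V(x-z)\}$. The second difference of $V$ equals $W_z-\xi$, which exceeds $8k-\xi$ on $\Omega$. Translation invariance of Lebesgue measure gives $\mathbb E\,e^{V(X)-V(X\pm z)}=1$, so $\mathbb E\,e^{\xi(X)}\le2$. Using $\xi\le2k+e^{\xi-2k}$, we get

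$$T(V)\ge6k\mu-2\eta.\tag{A.6}$$

Together, (A.5) and (A.6) give $\mu\le5\eta/k$.

Since $W_0=0$, every $x$ with $W_y(x)>8k$ belongs to one of the $J$ sets $\Omega$ associated with $y$. Hence

$$\mathbb P\big(W_y(X)>8k\big)\le\frac{10n^2e^{-2k}}{k}\le e^{-k}.\qquad\square$$

**Proof of Theorem 2.** Assume that the conclusion of Theorem 1 holds. In items 1–4, the moduli are evaluated at $\sigma$.

1) *Implementation of step 2.* All points $m$ that occur satisfy $\|m\|=O(n)$, and $|f(x)|\le4n^3\|x\|^2$ by (5). Thus $f(m+y+X)$ has $L_2$ norm $O(n^5)$ for every $y\in\Gamma$.

For a visible $y$, put

$$w_y(x)=e^{V(x)-V(x-y)}\,\mathbf 1\{V(x)-V(x-y)\le8k\}.$$

A change of variables gives

$$\mathbb E\big[w_y(X)f(m+X)\big]=\mathbb E\big[f(m+y+X)\,\mathbf 1\{V(X+y)-V(X)\le8k\}\big].$$

By (7) and the Cauchy–Schwarz inequality, this differs from $F(m+y)$ by $O(n^5e^{-k/2})$. That is at most $\sigma/8$ when $C_1$ is large.

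The weights $w_y\le e^{8k}$ and the set of visible vectors are known without queries. By (F2), one sample of size $e^{O(k)}$ estimates all these weighted means within $\sigma/8$. The failure probability can be made at most $0.01$ over the whole run. Assume that all estimates are correct.

2) *A good visible step.* Choose $u^*$ with $a(u^*)=d\,b(u^*)$ and $b(u^*)=\sigma/(2\omega_B)$. Note that $b(u^*)\ge1/(2n)$. Let $u$ be a nearest point of the lattice $(8n^3)^{-1}\mathbb Z^n$. By (5), $b(u-u^*)\le b(u^*)/2$. Since $a\le d\,b$,

$$\omega_Bb(u)\le\sigma,\qquad\|u\|\le b(u)\le\sqrt\sigma\le1,\qquad a(u)\ge\frac{d\sigma}{4\omega_B}.\tag{A.7}$$

Thus $\pm u\in\Gamma$, and both vectors are visible.

3) *Progress.* Put $Q(m)=\mathbb E\,b(m+X)^2$. By Theorem 1 and (F1), $Q(0)\le C_2$. Hence $F(0)\ge-C_2$. Call $m$ *successful* if

$$F(m)+\tfrac12Q(m)\ge1.$$

We claim that, for a sufficiently large $C_4$, the algorithm reaches a successful point whenever

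$$\lambda\le\lambda^*:=\frac{d\sigma}{C_4\,\omega_A\omega_B}.$$

Suppose that $F(m)\ge-C_2$ and $m$ is not successful. Then $Q(m)$ and $\mathbb E\,a(m+X)^2/\lambda^2=F(m)+Q(m)$ are both at most $C_3:=2C_2+2$. By (3) and (A.7),

$$\frac{\mathbb E\,D_a(m+X,u)}{\lambda^2}\ge\sigma\Big(\frac{a(u)^2}{\lambda^2\omega_A^2}-C_3\Big)\ge\sigma\Big(\frac{C_4^2}{16}-C_3\Big).$$

In (A.1) we have $\sqrt M\le b(x)+b(u)\le b(x)+1$, so

$$\mathbb E\,D_b(m+X,u)\le\sigma\big(3+2\sqrt{C_3}\big).$$

For large $C_4$, subtracting these estimates gives

$$\frac{F(m+u)+F(m-u)}2\ge F(m)+\sigma.$$

Hence the step chosen by the algorithm increases $F$ by at least $\sigma/2$. In particular, the inequality $F\ge-C_2$ is preserved. At unsuccessful points $F<1$, so a successful point is reached within $O(1/\sigma)$ steps.

4) *The output.* At a successful point, the random variable $(a^2/\lambda^2-b^2/2)(m+X)$ has mean at least $1$ and second moment $O(n^{10})$. By the Cauchy–Schwarz inequality, it is positive with probability at least $1/O(n^{10})$. So, with probability at least $0.99$, the sample drawn at the first successful point contains some $p$ with $a(p)/b(p)>\lambda/\sqrt2$.

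If $\lambda^*<1/(2n)$, then $\widehat d\ge\lambda^*$ by (5). Otherwise $1/(2n)\le\lambda^*\le d\le\sqrt n$, and one of the trial values lies in $[\lambda^*/2,\lambda^*]$. In both cases $\widehat d\ge\lambda^*/3$.

5) *The choice of $k$.* The total number of queries, including the normalization, is at most $e^{C_5k}$ with $C_5\ge1$. Take $k=(\ln N)/C_5$ and $C_0=C_1C_5$. Then $\sigma=\tau/C_5$, and monotonicity of the moduli gives

$$d\le3C_4C_5\,\frac{\omega_A(\tau)\omega_B(\tau)}\tau\,\widehat d.$$

Now (9) follows from (2). The inequality $\widehat d\le d\le t^0$ always holds. $\square$

**Proof of Theorem 3.** Put $\theta^2=2\ln(20N)/n$, so that $\tau\le\theta^2\le12\tau$. If $\theta>1$, both claimed bounds are below $1$ and there is nothing to prove. Assume $\theta\le1$.

1) *A norm with a hidden direction.* For a unit vector $v$, put $L=\varphi(\theta^2)/(2\theta)$ and $\varepsilon=L^2\theta^2\le1/4$. Define a norm $c=c_{\varphi,v}$ by

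$$c(p)^2=(1-\varepsilon)\|p\|^2+L^2\max\{\theta^2\|p\|^2,(p,v)^2\}.\tag{A.8}$$

It satisfies

$$\|p\|^2\le c(p)^2\le(1+L^2)\|p\|^2,\qquad c(p)\ge L|(p,v)|.$$

It coincides with the Euclidean norm on the open cone $|(p,v)|<\theta\|p\|$.

2) *We show that $\omega_c(s)\le2\varphi(s)$ for $s\le\theta^2$.* The second summand in (A.8) is convex, so

$$D_c(x,u)\ge\frac34\|u\|^2\ge\frac{3\,c(u)^2}{4(1+L^2)}.$$

Thus $\omega_c(s)^2\le\frac43(1+L^2)s$. Admissibility gives $s\le\varphi(s)^2$ and $L^2s\le\varphi(s)^2/4$, which proves the claim.

3) *We show the same for $s\ge\theta^2$.* The quadratic form $q(p)=(1-\varepsilon)\|p\|^2+L^2(p,v)^2$ satisfies $(1-\varepsilon)c^2\le q\le c^2$. By the parallelogram law,

$$D_c(x,u)\ge q(x)+q(u)-c(x)^2\ge(1-\varepsilon)c(u)^2-\varepsilon\,c(x)^2.$$

Hence $\omega_c(s)^2\le\frac43\max\{\varepsilon,s\}\le\frac43\varphi(s)^2$.

4) *The hard pairs.* Let $A_v$ have the support function $c_{\varphi,v}$, and let $B_v$ be the unit ball of $c_{\psi,v}$. By items 2 and 3, this pair belongs to $\mathcal K(\varphi,\psi)$. So does the pair of two Euclidean unit balls, for which $t^0=1$. For $(A_v,B_v)$, item 1 gives

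$$t^0\ge\frac{h_{A_v}(v)}{h_{B_v}(v)}\ge\frac{\varphi(\theta^2)\psi(\theta^2)}{4\theta^2}\ge\frac{\varphi(\tau)\psi(\tau)}{48\tau}.\tag{A.9}$$

The body $B_v$ lies in the unit ball and contains every unit vector of the cone from item 1. Thus both support functions equal $\|p\|$ on this open cone, and both support points there equal $p/\|p\|$.

5) *Indistinguishability.* As in [4], run the algorithm on two unit balls and choose $v$ uniformly and independently. By (F3), all queries lie in the cone with probability at least $1-2Ne^{-n\theta^2/2}=0.9$. In that event, the run on $(A_v,B_v)$ with the same random seed gives the same output.

Each run errs with probability at most $1/3$. So with positive probability the two outputs coincide and both are correct. This common output is at most $\Lambda$ and at least the right-hand side of (A.9), which proves (10).

If $B$ is kept equal to the unit ball, the same argument gives $\Lambda\ge L\ge\varphi(\tau)/(7\sqrt\tau)$. $\square$

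**Proof of Theorem 4.** Put $P=\mathbb E\,a(Rg)^2$ and $Q=\mathbb E\,b(Rg)^2$. For a unit vector $e$, put $\kappa_c=(G_c(R)e,e)$.

1) *Sampling.* By (F1) and (F2), $O(n^4\ln n)$ samples estimate the denominator of $G_c$, and every entry of its numerator, within $\mathbb E\,c(Rg)^2/(Cn^2)$. This suffices for step 1, with total failure probability at most $0.05$.

The largest value of $a^2/b^2$ in the final sample is at least the ratio of the sample means of $a^2$ and $b^2$. By (F1) and Chebyshev's inequality, a sample of sufficiently large constant size gives

$$\widehat d^{\,2}\ge\frac P{2Q}\tag{A.10}$$

with probability at least $0.95$.

2) *Termination.* Consider the potential

$$\Psi(R)=2\ln Q-\ln P-\frac2n\ln|\det R|.$$

By (5), $P\le nQ$ and $Q\ge\mathbb E\|Rg\|^2\ge n|\det R|^{2/n}$. Hence $\Psi\ge0$. At $R=I$ we have $Q\le4n^3$, and Jensen's inequality gives $P\ge\max_ia(e_i)^2=1$. Hence $\Psi(I)=O(\ln n)$.

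An update changes the variance of $\gamma=(g,e)$ from $1$ to $1+\delta$. The ratio of the new density to the old one is

$$(1+\delta)^{-1/2}\exp\frac{\delta\gamma^2}{2(1+\delta)}=1+\frac\delta2(\gamma^2-1)+O(\delta^2),$$

where the remainder is measured in $L_2$. By (F1) and the Cauchy–Schwarz inequality, $\kappa_c=O(1)$, and $\ln\mathbb E\,c(Rg)^2$ changes by $\delta\kappa_c+O(\delta^2)$. At an update, $2\kappa_b-\kappa_a\le3/(4n)$. Thus $\Psi$ changes by

$$\delta\Big(2\kappa_b-\kappa_a-\frac1n\Big)+O(\delta^2)\le-\frac\delta{8n},$$

provided that the constant in the definition of $\delta$ is large. The algorithm therefore stops within $O(n^2\ln n)$ steps. At that moment,

$$2\kappa_b-\kappa_a\ge\frac1{2n}\quad\text{for every unit vector }e.\tag{A.11}$$

3) *Reduction to one variable.* Fix $e$ and put $u=Re$. Write $Rg=Y+\gamma u$, where $Y$ is a centered Gaussian vector independent of $\gamma$. By Jensen's inequality, $\mathbb E\,c(Y)^2$ and $c(u)^2$ are both at most $\mathbb E\,c(Rg)^2$.

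By the symmetry of $Y$,

$$\Phi_c(r):=\mathbb E\,c(Y+ru)^2-\mathbb E\,c(Y)^2=\mathbb E\,D_c(Y,ru).$$

This function is even, convex and nonnegative, and it vanishes at $0$. Moreover,

$$\kappa_c\,\mathbb E\,c(Rg)^2=\tfrac12\mathbb E\big[(\gamma^2-1)\Phi_c(\gamma)\big].$$

In the next two items, the moduli are evaluated at $s=1/(18n)$.

4) *A lower bound for $\kappa_a$.* Convexity gives $(r^2-1)\Phi_a(r)\ge(r^2-1)|r|\Phi_a(1)$ for all $r$. Also, $\frac12\mathbb E[(\gamma^2-1)|\gamma|]=1/\sqrt{2\pi}>1/3$. Together with (3), this yields

$$\kappa_a\ge\frac{\Phi_a(1)}{3P}\ge\frac{s\,a(u)^2}{3\omega_A^2P}-\frac s3.\tag{A.12}$$

5) *An upper bound for $\kappa_b$.* The right-hand side of (6) is at most $sM+2\omega_B^2b(u)^2/s$. Applying this to $(Y,ru)$, we get

$$\Phi_b(r)\le2s(1+r^2)Q+\frac{2\omega_B^2r^2b(u)^2}s.$$

Therefore

$$\kappa_b\le\frac{\mathbb E[\gamma^2\Phi_b(\gamma)]}{2Q}\le4s+\frac{3\omega_B^2b(u)^2}{sQ}.\tag{A.13}$$

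6) *Conclusion.* Insert (A.12) and (A.13) into (A.11). Since $8s+s/3<1/(2n)$,

$$\frac{a(u)^2}{b(u)^2}\le\frac{18\,\omega_A(s)^2\omega_B(s)^2}{s^2}\cdot\frac PQ.$$

The matrix $R$ is invertible, so $u$ runs over all directions. By (A.10) and monotonicity of the moduli, $d\le108\,n\,\omega_A(1/n)\omega_B(1/n)\,\widehat d$. Now (11) follows from (2). $\square$

**Proof of Theorem 5.** Run the algorithm on two Euclidean unit balls. Its output is at most $\Lambda$. Let $p_1,\dots,p_N$ be its queries, normalized to unit length. Put

$$\zeta=1-\frac1K,\qquad\theta^2=\frac{8\ln(2N)}n,\qquad L=\frac\zeta\theta.$$

1) *Choice of the hidden direction.* Orthonormal bases of all the spaces $\operatorname{span}(p_i,p_j)$ can be chosen using at most $N^2$ vectors in total. Since $2N^2e^{-n\theta^2/4}<1$, (F3) provides a unit vector $v$ whose inner products with all of them are at most $\theta/\sqrt2$ in absolute value. Thus $|(p,v)|\le\theta\|p\|$ on each of these spaces.

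2) *Construction of a norm.* Split the inner product into two bilinear forms:

$$q(p,p')=(1-\zeta)(p,p')+L^2(p,v)(p',v),\qquad\nu(p,p')=\zeta(p,p')-L^2(p,v)(p',v).$$

The form $q$ is positive definite. By item 1, $\nu(p,p)\ge\zeta(1-\zeta)\|p\|^2$ on each $\operatorname{span}(p_i,p_j)$. Define a norm $c$ by

$$c(p)^2=q(p,p)+\max_i\frac{\nu(p_i,p)^2}{\nu(p_i,p_i)}.\tag{A.14}$$

3) *Its modulus.* By the Cauchy–Schwarz inequality,

$$\nu(p_i,p)^2\le\zeta^2\big(\|p\|+L|(p,v)|\big)^2\le\zeta^2\,\frac{2-\zeta}{1-\zeta}\,q(p,p).$$

Hence

$$c(p)^2\le\Big(1+\frac{\zeta(2-\zeta)}{(1-\zeta)^2}\Big)q(p,p)=K^2q(p,p).$$

The maximum in (A.14) is convex, so $D_c(x,u)\ge q(u,u)\ge c(u)^2/K^2$. Therefore $\omega_c(s)\le K\sqrt s$.

4) *Agreement with the ball at the queries.* The Cauchy–Schwarz inequality for $\nu$ on $\operatorname{span}(p_i,p_j)$ shows that, at $p=p_j$, the maximum in (A.14) is attained at $i=j$. So $c(p_j)=1$.

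The positive definite form

$$q(p,p')+\frac{\nu(p_j,p)\,\nu(p_j,p')}{\nu(p_j,p_j)}$$

equals $(p_j,p)$ when $p'=p_j$, and it is at most $c(p)^2$ when $p'=p$. The Cauchy–Schwarz inequality for this form gives

$$(p_j,p)\le c(p)\quad\text{for all }p.\tag{A.15}$$

Let $A$ have the support function $c$, and let $B$ be the unit ball of $c$. By item 3, this pair belongs to the class in the theorem. By (A.15) and $c(p_j)=1$, the point $p_j$ lies in both sets, and $h_A(p_j)=h_B(p_j)=1$.

Thus the answers given for two unit balls are also valid for $(A,B)$, and the algorithm produces the same output. Finally, $c(p)\ge L|(p,v)|$ implies $h_A(v)\ge L$ and $h_B(v)\le1/L$. Hence $\Lambda\ge t^0\ge L^2$, which is (12). $\square$

## REFERENCES

1. Balashov, M.V., Covering a Set by a Convex Compactum: Error Estimates and Computation, *Math. Notes*, 2022, vol. 112, pp. 349–359.
2. Arkhipov, P.A., An Algorithm for Finding the Generalized Chebyshev Center of Sets Defined via Their Support Functions, *Autom. Remote Control*, 2024, vol. 85, no. 6, pp. 598–609.
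3. Bárány, I. and Füredi, Z., Computing the Volume Is Difficult, *Discrete Comput. Geom.*, 1987, vol. 2, pp. 319–326.
4. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M., Deterministic and Randomized Polynomial-Time Approximation of Radii, *Mathematika*, 2001, vol. 48, pp. 63–105.
5. Khot, S. and Naor, A., Linear Equations Modulo 2 and the $L_1$ Diameter of Convex Bodies, *SIAM J. Comput.*, 2008, vol. 38, no. 4, pp. 1448–1463.
6. Eisenbrand, F., Rothvoss, T., Russo, M., and Skorupinski, R., Optimal Zonotope Containment via Adaptive Gaussian Sampling, arXiv:2605.04183, 2026.
7. Naszódi, M., Approximating a Convex Body by a Polytope Using the Epsilon-Net Theorem, *Discrete Comput. Geom.*, 2019, vol. 61, pp. 686–693.
8. Bhattiprolu, V., Lee, E., and Naor, A., A Framework for Quadratic Form Maximization over Convex Sets through Nonconvex Relaxations, *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.
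9. Lindenstrauss, J. and Tzafriri, L., *Classical Banach Spaces II*, Springer, 1979.
10. Awerbuch, B. and Kleinberg, R., Online Linear Optimization and Adaptive Routing, *J. Comput. Syst. Sci.*, 2008, vol. 74, no. 1, pp. 97–114.
11. Trevisan, L., Tulsiani, M., and Vadhan, S., Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution, *Proc. 24th IEEE Conference on Computational Complexity*, 2009.
12. Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G., Multicalibration: Calibration for the (Computationally-Identifiable) Masses, *Proc. 35th International Conference on Machine Learning*, 2018.
13. Pisier, G., Martingales with Values in Uniformly Convex Spaces, *Israel J. Math.*, 1975, vol. 20, pp. 326–350.
14. Giannopoulos, A.A. and Milman, V.D., Extremal Problems and Isotropic Positions of Convex Bodies, *Israel J. Math.*, 2000, vol. 117, pp. 29–60.
15. Taylor, A.B., Hendrickx, J.M., and Glineur, F., Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods, *Math. Program.*, 2017, vol. 161, pp. 307–345.
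16. Milman, V.D. and Schechtman, G., *Asymptotic Theory of Finite Dimensional Normed Spaces*, Springer, 1986.
17. Ball, K., An Elementary Introduction to Modern Convex Geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, pp. 1–58.
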